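# Exponential quantum speedups for low-rank matrix arithmetic with linear-time preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms for a general matrix $A$ held in QRAM take time proportional to $\sqrt r$, where $r=\|A\|_F^2/\|A\|^2$ is the stable rank. Dequantized algorithms take time polynomial in $r$, so low-rank quantum machine learning has been thought to offer only polynomial speedups. We show that the factor $\sqrt r$ comes from the usual data structure and can be removed.

We give a dynamic classical data structure from which any $m\times n$ matrix can be block-encoded at the scale of its spectral norm, to error $\delta$, in time $\operatorname{polylog}(mn/\delta)$. Its update time and its space per nonzero entry are $2^{O(\log^2r\log\log r)}$, up to polylogarithmic factors. If additive error is allowed, length-square sampling makes the extra table smaller than the input.

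For $n\times n$ matrices of stable rank up to $2^{(\log n)^c}$ with $c<1/2$, this gives polylogarithmic-time algorithms for well-conditioned regression, recommendation and constant-time Hamiltonian simulation after linear-time preprocessing. Every classical algorithm needs $r^{1/3}/\operatorname{polylog}n$ probes, however the matrix and the vector are separately preprocessed. The proof reduces stable rank $r$ to dimension $r$, and then uses a version of OpenAI's unitary synthesis construction with controlled table size.

## Contents

1. Introduction
2. Preliminaries
3. Main results and technical tools
4. Applying the data structure to QML problems
5. Networks for small matrices
6. From stable rank to dimension

Appendix A. Proofs of the sampling lemmas

## 1 Introduction

**Motivation.** Quantum machine learning (QML) on classical data usually stores its input in the binary trees of Kerenidis and Prakash [KP17]. These take linear time to build and give a block-encoding of $A/\|A\|_F$. Working at the scale of $\|A\|$ then costs a factor $\sqrt r$.

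Following Tang [Tan19], Chia, Gilyén, Li, Lin, Tang and Wang [CGL+19] showed that the same trees support classical singular value transformation in time polynomial in $r$. Their framework covers sums of separately stored matrices, and it dequantizes recommendation systems, regression, Hamiltonian simulation and other tasks. The classical dependence was later reduced to $\widetilde O(r^2)$ [BT24], and the resulting quartic gap was recently proved tight [CHKO26].

Chia et al. ask for an approach to QML that avoids both sparse linear systems and low rank, on the grounds that low rank makes a problem classically easy. Their comparison fixes the data structure, however. We ask what happens if both computers may store each input in any way that takes about linear time. Does low rank still limit the speedup to a polynomial?

**Main results.** It does not. Write $K(r)$ for a quantity of the form $2^{O(\log^2r\log\log r)}$.

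**Main theorem** (informal; see Theorems 3.1 and 3.2). *Every matrix $A$ of stable rank at most $r$ can be stored in $\widetilde O(K(r)\operatorname{nnz}(A))$ cells, with amortized update time $\widetilde O(K(r))$, so that $A/(2\|A\|)$ can be block-encoded to error $\delta$ in time $\operatorname{polylog}(mn/\delta)$. For error $\epsilon$, a table of size $\widetilde O((m+n)K(r/\epsilon))$ suffices, and it can be computed within that time from sample and query access to $A$.*

Take $m=n$ and $r\le2^{(\log n)^c}$ with $c<1/2$. Then $K(r)=n^{o(1)}$, and we obtain the following.

- **Singular value transformation (Section 4.1).** A bounded degree-$d$ polynomial of a sum of $\tau$ stored matrices can be applied in time $\widetilde O(\tau d)$. No Frobenius norm appears.
- **Hamiltonian simulation, recommendation and regression (Section 4.2).** The quantum running times are independent of the stable rank and polylogarithmic in the precision.
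- **An exponential separation (Section 4.3).** At rank about $2^{(\log n)^c}$, these three problems take quantum time $\operatorname{polylog}n$ and classical time $2^{\Omega((\log n)^c)}$. The quantum algorithm adds only $n^{1+o(1)}$ cells to an input with $n^2$ entries. The classical bound is unconditional and allows unlimited preprocessing time.

The quantum algorithms work for every matrix of the given stable rank. They assume no sparsity, incoherence or algebraic structure.

The results have three limits. First, the superpolynomial gap occurs when the stable rank is superpolylogarithmic and at most about $2^{\sqrt{\log n}}$. At polylogarithmic rank the algorithms of [CGL+19] remain polylogarithmic, and we do not reach rank $n^{\Omega(1)}$. Second, we count QRAM lookups at unit cost, as the works above do. Third, the lower bound concerns a matrix and a vector that are preprocessed separately. With joint preprocessing one could simply store the answer.

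**Techniques.** We use *networks*, which are short products of layers of $2\times2$ unitaries. A layer can be applied with a few table lookups. It is therefore enough to exhibit $A$, mildly scaled, as a submatrix of a shallow network of small width.

Unitary synthesis does this for an $N\times N$ matrix with width quasipolynomial in $N$, which is far too large when $N=n$. Truncating the spectrum of $A$ gives a smaller problem, but it loses both high precision and input sparsity. Our main step is an exact reduction from stable rank $r$ to dimension $r$.

Normalize $\|A\|\le1$, and let $p_i$ and $q_j$ be the squared row and column norms. Call an entry *heavy* if $|A(i,j)|^2>p_iq_j$. The heavy entries can be block-encoded directly. We split the remaining entries according to the scales of $p_i$ and $q_j$.

Each resulting piece is of one of two kinds. If its Frobenius norm is at most one, the usual encoding suffices. Otherwise it must be dense, since its entries are small. We then cut it at random into $r\times r$ blocks of very small norm, and the density bounds the number of blocks by a constant times the number of nonzero entries. Synthesis is applied only to these blocks.

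Because this reduction runs in input-sparsity time, it can be applied to batches of updates, which makes the structure dynamic. For additive error we first compress $A$ by length-square sampling. The main tool of dequantization is thus what makes the extra quantum preprocessing sublinear.

**Prior work.** The closest results are the dequantizations [CGL+19, BT24] and the tight quartic separation [CHKO26]. The quantum lower bound $\Omega(\sqrt r)$ in [CHKO26] concerns entry and state-preparation oracles, so it does not apply to our tables. The other standard normalizations [KP20, GSLW19] are all at least the spectral norm of the entrywise absolute value of $A$. For a random rank-$r$ projector, that norm is of order $\sqrt r$.

We rely on the idea behind OpenAI's solution [OAI26] of the Aaronson–Kuperberg unitary synthesis problem [AK07]. The feedback identity, the row-sparse Fourier encoders and the single recursive call in Section 5 are all from [OAI26]. A version with fewer queries and a classically computable oracle appears in [LQ26]. We claim no new query bound for synthesis. We include a proof because we need an exact submatrix and explicit bounds on table size and construction time. Our version removes a constant fraction of the dimension at each step, whereas [OAI26] removes an inverse-polylogarithmic fraction.

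Several other ingredients are standard. Splitting entries by magnitude was used for Hamiltonian simulation by Low [Low19]. Norms of random submatrices are studied in [RV07], the sampling step follows [FKV04], and the dynamization is that of Bentley and Saxe [BS80].

Our classical lower bound is a reduction from the theorem of Klartag and Regev [KR11]. Communication arguments were applied to regression and to quantum-inspired algorithms in [MoS24, MaS25]. The new part of our separation is the time- and space-efficient quantum algorithm. The exponential advantage in [ZZN+26] concerns memory, which is a different resource.

**Open questions.**

- Can $K(r)$ be made polynomial while the query time stays polylogarithmic? By Section 6, it suffices to do this for $r\times r$ matrices. The separation would then be $\operatorname{polylog}n$ versus $n^{\Omega(1)}$.
- Can exponentially small error be achieved with a table of linear size?
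- How does the answer change when the hardware cost of QRAM is charged?

**Organization.** Section 2 fixes the models. Section 3 states the theorems and develops the rules for combining networks. Section 4 gives the applications and the lower bound. Sections 5 and 6 contain the construction, and Appendix A proves three sampling lemmas.

## 2 Preliminaries

Logarithms are base two, and $\operatorname{nnz}(A)$ counts nonzero entries. The notation $\widetilde O$ hides factors polylogarithmic in $mn$ and the other parameters of a statement. For $r\ge4$, we write $K(r)=2^{O(\log^2r\log\log r)}$. The absolute constant may change between occurrences, so $r^{O(1)}K(r^{O(1)})$ is again $K(r)$.

As in [CGL+19], classical preprocessing is counted in arithmetic operations. A singular value decomposition of a $p\times q$ matrix costs $O(pq\min(p,q))$.

### 2.1 Linear algebra

A matrix $X$ is a *contraction* if $\|X\|\le1$ and an *isometry* if $X^\dagger X=I$. If $X=\sum_i\sigma_iu_iv_i^\dagger$ is a singular value decomposition, then $f^{(\mathrm{SV})}(X)=\sum_if(\sigma_i)u_iv_i^\dagger$. For a nonzero vector $y$, let $\mathcal D_y(i)=|y_i|^2/\|y\|^2$.

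**Lemma 2.1** (Matrix Chernoff bound [Tro12]). *Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i\|\le\mu$. For $u\ge2e\mu$,*
$$\Pr\Big[\Big\|\sum_iX_i\Big\|\ge u\Big]\le d\,2^{-u/R}.$$

### 2.2 Access models

Sample and query access $\mathrm{SQ}(A)$ provides the entries, the row norms and $\|A\|_F$. It also provides samples of a row index with probability proportional to the squared row norm, and samples from $\mathcal D_{A(i,\cdot)}$ for any nonzero row.

A quantum algorithm may look up cells of a classical table in superposition. Its time is the number of lookups and elementary gates. A circuit *block-encodes $X$ to error $\delta$* if its block with all ancillas zero is within $\delta$ of $X$ in spectral norm.

We call the data structure of [KP17] the *KP trees*. It has update time $\widetilde O(1)$ and provides $\mathrm{SQ}(A)$. In polylogarithmic time it also prepares a stored unit vector as a state, and it block-encodes $A/\|A\|_F$ [GSLW19, Lemma 50].

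**Definition 2.2** (Separate preprocessing). A classical algorithm with *separate preprocessing and word size $w$* stores $A$ and $b$ in two memories with $w$-bit addresses and $w$-bit cells. Each memory is an arbitrary measurable function of its own input and a shared random string. The algorithm probes the memories adaptively, and only probes are charged.

This model includes finite-precision sample and query access. It also includes classical access to the tables built in this paper.

### 2.3 Networks

**Definition 2.3** (Network). A *layer* is a $W\times W$ unitary that is a direct sum of blocks of size at most two, up to reordering the coordinates. We call the coordinates *modes*. A *network* of width $W$ and depth $T$ is a product $G$ of $T$ layers. It *realizes* $X\in\mathbb C^{m\times n}$ if there are injections $\mathrm{out}:[m]\to[W]$ and $\mathrm{in}:[n]\to[W]$ such that
$$X(i,j)=G(\mathrm{out}(i),\mathrm{in}(j))\qquad\text{for all }i,j.$$

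Realization is exact, and every realized matrix is a contraction.

## 3 Main results and technical tools

### 3.1 Main results

**Theorem 3.1** (Block-encoding at spectral scale). *Fix $m,n$, a number $\alpha>0$ and an integer $r\ge4$. Let $A\in\mathbb C^{m\times n}$ undergo arbitrary entry updates, subject at all times to*
$$\|A\|\le\alpha,\qquad\|A\|_F^2\le r\alpha^2.\tag{1}$$
*There is a classical data structure with the following properties.*

1. *It uses $\widetilde O(K(r)(\operatorname{nnz}(A)+1))$ cells and can be built in that expected time.*
2. *Its amortized expected update time is $\widetilde O(K(r))$.*
3. *A quantum algorithm with lookups to it block-encodes $A/(2\alpha)$ to error $\delta$ in time $\operatorname{polylog}(mn/\delta)$.*

*Correctness does not depend on the random choices made by the data structure.*

The parameter $r$ may be chosen freely, since (1) holds for any matrix with $\alpha=\max(\|A\|,\|A\|_F/\sqrt r)$.

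**Theorem 3.2** (Sublinear preprocessing). *Suppose $A$ satisfies (1) and we have $\mathrm{SQ}(A)$. Let $\epsilon,\beta\in(0,1)$. In expected time*
$$\widetilde O\big((m+n)\,K(r/(\epsilon\beta))\big)$$
*one can build a table of at most that size which defines a matrix $\widetilde A$. With probability at least $1-\beta$, we have $\|\widetilde A-A\|\le\epsilon\alpha$. From the table, $\widetilde A/(2\alpha)$ can be block-encoded to error $\delta$ in time $\operatorname{polylog}(mn/\delta)$.*

For matrices with bounded entries, such as rating matrices, this gives the same update time as the KP trees up to logarithmic factors.

**Corollary 3.3** (Polylogarithmic updates). *Suppose $mn\le r\alpha^2$, and that $|A(i,j)|\le1$ and $\|A\|\le\alpha$ throughout a fixed sequence of updates. Suppose also that $rK(r/(\epsilon\beta))\le\min(m,n)$, with $K$ as in Theorem 3.2. Then there is a data structure with $\widetilde O(mn)$ cells and amortized expected update time $\widetilde O(1)$. At any given time it block-encodes a matrix $\widehat A/(3\alpha)$ to error $\delta$ in time $\operatorname{polylog}(mn/\delta)$, and $\|\widehat A-A\|\le\epsilon\alpha$ with probability at least $1-\beta$.*

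The three proofs are in Section 6.

### 3.2 Technical tools

The constructions in this subsection take time nearly linear in the size of the network produced.

**Lemma 3.4** (Basic networks).

1. *Taking adjoints or submatrices, and permuting rows or columns, changes neither width nor depth. Adding a zero row or column costs one mode.*
2. *For a direct sum, widths add and the depth is the maximum. For a product, widths add and depths add.*
3. *A vector in $\mathbb C^p$ of norm at most one is realized with width $p+1$ and depth $\lceil\log(p+1)\rceil$.*
4. *The unitary Fourier matrix of order $2^q$ is realized with width $2^q$ and depth $q$.*

*Proof.* For an adjoint, invert the network and exchange the injections. Submatrices and permutations only change the injections. A zero row or column is assigned a new idle mode.

For a direct sum, use disjoint sets of modes. For a product $XY$, identify the output modes of the network for $Y$ with the input modes of the network for $X$, keep all other modes distinct, and run the networks in order. Amplitude can pass from one to the other only through the shared modes, so the result realizes $XY$.

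For part 3, extend the vector to a unit vector and prepare it with a binary tree of two-mode gates. Part 4 is the radix-two fast Fourier transform, with the twiddle factors absorbed in the gates and the bit reversal absorbed in an injection. ∎

**Lemma 3.5** (Assembling blocks). *Partition the rows and columns of $X\in\mathbb C^{m\times n}$ into groups. Suppose each $e$ in a finite set $\mathcal E$ has a block position $(u_e,v_e)$, scalars $x_e,y_e$, and a matrix $Y_e$ realized with width $W_e$ and depth at most $T$. Suppose that for all $u,v$,*
$$X_{uv}=\sum_{e:(u_e,v_e)=(u,v)}x_ey_eY_e,\qquad\sum_{e:u_e=u}|x_e|^2\le1,\qquad\sum_{e:v_e=v}|y_e|^2\le1.$$
*Then $X$ is realized with width $O(m+n+\sum_eW_e)$ and depth $T+O(\log(|\mathcal E|+1))$.*

*Proof.* Let $x^{(u)}$ be the row vector $(x_e)_{u_e=u}$ and $y^{(v)}$ the column vector $(y_e)_{v_e=v}$. Up to the ordering of intermediate indices,
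$$X=\Big(\bigoplus_ux^{(u)}\otimes I\Big)\Big(\bigoplus_eY_e\Big)\Big(\bigoplus_vy^{(v)}\otimes I\Big).$$
Apply Lemma 3.4. Groups that meet no $e$ are zero rows or columns. ∎

We use three special cases.

- **(a) Linear combinations.** A sum $\sum_ec_eY_e$ with $c_e\ge0$ and $\sum_ec_e\le1$ is realized. Take $x_e=y_e=\sqrt{c_e}$.
- **(b) Small Frobenius norm.** If $\|X\|_F\le1$, then $X$ is realized. Use one index $e$ for each nonzero entry $(i,j)$, with $Y_e=1$, $x_e=X(i,j)/\|X(i,\cdot)\|$ and $y_e=\|X(i,\cdot)\|$.
- **(c) Sparse rows.** If the columns of $X$ have norm at most one and each row has at most $s$ nonzero entries, then $X/\sqrt s$ is realized. Take $x_e=1/\sqrt s$ and $y_e=X(i,j)$.

In (b) and (c), the width is $O(m+n+\operatorname{nnz}(X))$ and the depth is $O(\log(2mn))$.

**Lemma 3.6** (Amplifying a near-isometry). *Suppose $X/\lambda$ is realized with width $W$ and depth $T\ge1$, where $\lambda\ge1$. If $\|X^\dagger X-I\|\le\eta\le1/2$, then some $X'$ with $\|X'-X\|\le3\eta$ is realized with width $O(W)$ and depth $O(\lambda T)$.*

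*Proof.* This is oblivious amplitude amplification; see [GSLW19, Theorem 28]. Choose an odd $q=O(\lambda)$ with $q\ge\max(3,\pi\lambda/2)$. After scaling down, a network $G$ realizes $\sin(\pi/2q)X$.

Alternate $q$ copies of $G$ and $G^\dagger$ with the reflections about the input and output modes. Each reflection is one layer. Up to a global sign, the result has the singular vectors of $X$, and each singular value $\sigma$ is replaced by $\sin\varphi(\sigma)$, where
$$\varphi(\sigma)=q\arcsin\big(\sigma\sin(\pi/2q)\big).$$
We have $|\sigma-1|\le\eta$, $\varphi(1)=\pi/2$, and $|\varphi'|\le2.4$ on $[1/2,3/2]$. Hence $|\sin\varphi(\sigma)-\sigma|\le(2.4\eta)^2/2+\eta\le3\eta$. ∎

**Lemma 3.7** (From networks to circuits). *Suppose a network of width $W$ and depth $T\ge1$ realizes $X\in\mathbb C^{m\times n}$, possibly after zero rows and columns are deleted. From a table of $O(WT)$ cells, $X$ can be block-encoded to error $\delta$ in time $T\operatorname{polylog}(WTmn/\delta)$.*

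*Proof.* Pad $W$ to a power of two and hold the mode in a binary register. In each layer, pair up the leftover single modes. The layer is then $\pi^{-1}(\bigoplus_gG_g)\pi$, where the permutation $\pi$ sends the two modes of gate $g$ to $2g$ and $2g+1$.

Store $\pi$, $\pi^{-1}$ and the gates. To apply $\pi$, look up $\pi(x)$ into a new register and erase $x$ by a lookup of $\pi^{-1}$. To apply the gates, read $G_g$ to $O(\log(T/\delta))$ bits, apply it to the last qubit, and erase the bits read.

To translate a column index $j$ into $\mathrm{in}(j)$, use binary search in a sorted list, and erase $j$ with the inverse table. If $j$ is not listed, set a flag that is never reset. Treat row indices in reverse, with a second flag. The block with zero ancillas is $X$, up to the rounding error. ∎

## 4 Applying the data structure to QML problems

In this section $b$ is a unit vector in its own KP tree. To *sample from $y$* means to output an index whose distribution is within total variation distance $\delta$ of $\mathcal D_y$. We are always promised that $\|y\|\ge\gamma$.

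### 4.1 Singular value transformation of sums

**Problem 4.1.** Matrices $A^{(1)},\dots,A^{(\tau)}$ are stored separately as in Theorem 3.1, with norm bounds $\alpha_1,\dots,\alpha_\tau$. Let $A=\sum_\ell A^{(\ell)}$ and $\alpha=\sum_\ell\alpha_\ell$. For an odd real polynomial $p$ of degree $d$ with $|p|\le1$ on $[-1,1]$, sample from $y=p^{(\mathrm{SV})}(A/2\alpha)\,b$.

**Corollary 4.2.** *Problem 4.1 has a quantum circuit running in time $\widetilde O(\tau d/\gamma)$.*

*Proof.* Combining the block-encodings with weights $\alpha_\ell/\alpha$ gives a block-encoding of $A/(2\alpha)$. Quantum singular value transformation applies $p$ with $O(d)$ uses of it [GSLW19, Corollary 18]. Apply the result to $|b\rangle$, use $O(\gamma^{-1}\log(2/\delta))$ rounds of fixed-point amplitude amplification, and measure. Block-encoding error polynomially small in $\gamma\delta/d$ suffices [GSLW19, Lemma 22]. ∎

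### 4.2 Hamiltonian simulation, recommendation and regression

**Problem 4.3.** Let $A$ satisfy (1), and let $0<\sigma\le\alpha$. Sample from one of the following vectors.

1. *Hamiltonian simulation:* $y=e^{itA}b$, where $A$ is Hermitian.
2. *Recommendation for a new user:* $y=\Pi b$, where $\Pi$ projects onto the right singular vectors with singular value at least $\sigma$. No singular value lies in $(\sigma/2,\sigma)$.
3. *Regression:* $y=\sigma A^+b$, where every nonzero singular value is at least $\sigma$.

**Corollary 4.4.** *With the data structure of Theorem 3.1, the first task takes quantum time $\widetilde O(1+\alpha|t|)$. The other two take quantum time $\widetilde O(\alpha/(\sigma\gamma))$.*

*Proof.* Given a block-encoding of $A/(2\alpha)$, one can block-encode $e^{itA}$ with $\widetilde O(1+\alpha|t|)$ uses, and $\Pi$ or $\sigma A^+/2$ with $\widetilde O(\alpha/\sigma)$ uses [GSLW19, Theorems 58, 31 and 41]. Finish as in Corollary 4.2. The first task needs no amplitude amplification. ∎

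### 4.3 No classical data structure keeps up

**Theorem 4.5** ([KR11, Theorem 4.2]). *Let $r$ be even. Alice has a unit vector $u\in\mathbb R^r$ and Bob has a subspace $H$ of dimension $r/2$, with either $u\in H$ or $u\in H^\perp$. Every measurable randomized protocol that decides which case holds, with error at most $1/3$, communicates $\Omega(r^{1/3})$ bits.*

**Proposition 4.6.** *Let $r$ be even and let $2r$ divide $n$. Consider any of the three tasks in Problem 4.3 for $n\times n$ matrices of rank at most $r$, with*
$$\alpha=\sigma=1,\qquad t=\pi/2,\qquad\gamma=1/2,\qquad\delta=1/3.\tag{2}$$
*Every classical algorithm with separate preprocessing and word size $w$ needs $\Omega(r^{1/3}/w)$ probes.*

*Proof.* First let $n=2r$, and let $P$ be the projector onto $H$.

For Hamiltonian simulation, take
$$A=\begin{pmatrix}0&P\\P&0\end{pmatrix},\qquad b=(u,0).$$
Then $y=(0,iu)$ if $u\in H$, and $y=(u,0)$ if $u\in H^\perp$.

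For the other two tasks, take $A=P\oplus(I-P)$ and $b=(u,u)/\sqrt2$. Then $\Pi=A^+=A$, so $y=(Pu,(I-P)u)/\sqrt2$.

In each case $A$ has rank $r$, and the half in which a sample lies decides whether $u\in H$. For larger $n$, replace $A$ by $A\otimes\phi\phi^T$ and $b$ by $b\otimes\phi$, where $\phi$ is the uniform unit vector of length $n/(2r)$.

Bob builds the memory for $A$. Alice builds the memory for $b$ and runs the algorithm. Each probe to Bob's memory costs $2w$ bits of communication, so Theorem 4.5 gives the bound. ∎

The proof in [KR11] uses a uniformly random subspace. The hardness therefore does not come from special structure in $H$.

**Corollary 4.7** (Exponential separation). *Fix $0<c<1/2$. Let $n$ be a large power of two and let $r=2^{\lfloor(\log n)^c\rfloor}$. For each task in Proposition 4.6:*

1. *A quantum algorithm solves every instance in time $\operatorname{polylog}n$. Its preprocessing treats $A$ and $b$ separately. It consists of the KP trees, which take linear time, and a further table built in expected time $n^{1+o(1)}$.*
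2. *Every classical algorithm with separate preprocessing and word size $\operatorname{polylog}n$ needs $2^{\Omega((\log n)^c)}$ probes.*

*Proof.* Part 2 is Proposition 4.6. For part 1, apply Theorem 3.2 with small constants $\epsilon$ and $\beta$. Then
$$K(r/(\epsilon\beta))=2^{O((\log n)^{2c}\log\log n)}=n^{o(1)}.$$
Run the algorithms of Corollary 4.4 with error $1/10$ and the other parameters as in (2). Each applies a fixed polynomial in $A$ and $A^\dagger$ to $b$. Replace $A$ by $\widetilde A$, or by its Hermitian part for the first task. With probability at least $1-\beta$, this changes the resulting vector by $O(\epsilon)$. Since $\|y\|\ge1/2$, small enough $\epsilon$ and $\beta$ make the total error at most $1/3$. ∎

## 5 Networks for small matrices

**Theorem 5.1.** *Let $r\ge4$, and let $X$ be a contraction with at most $r$ rows and at most $r$ columns. Then $X/3$ is realized with depth $O(\log^3r)$ and width $K(r)$. The network can be computed in time $K(r)$.*

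The proof follows the feedback construction of [OAI26]. To control the width, we use a constructive form of Lunin's theorem [Lun89]. It is proved in Appendix A by the barrier method of [BSS12].

**Lemma 5.2** (Column selection). *Let $v_1,\dots,v_N\in\mathbb C^k$ satisfy $\sum_jv_jv_j^\dagger=I$, where $k\le N/2$. In polynomial time one can find a set $S$ of $k$ indices with $\|\sum_{j\in S}v_jv_j^\dagger\|\le8k/N$.*

### 5.1 One feedback step

**Lemma 5.3.** *Let $U$ be an $N\times N$ unitary with $N\ge32$. Let $k=\lfloor N/32\rfloor$, and let $s\ge5$ be an integer. In time $N^{O(s)}$ one can compute $Q=N^{O(s)}$ unitaries $U_\theta$ of order $N-k$, and networks realizing matrices $E'$ and $F'$, such that*
$$\Big\|U-F'^\dagger\Big(\bigoplus_\theta U_\theta\Big)E'\Big\|\le100\cdot2^{-s}.$$
*The two networks have width $N^{O(s)}$ and depth $O(s^{3/2}\log N)$.*

*Proof.* Apply Lemma 5.2 to the columns of the last $k$ rows of $U$. After a column permutation, which is free,
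$$U=\begin{pmatrix}R&B\\C&D\end{pmatrix},\qquad D\in\mathbb C^{k\times k},\qquad\|D\|\le\tfrac12.$$

*The feedback identity.* For a unitary $Z$ of order $k$, put $G=(Z^\dagger-D)^{-1}$ and define
$$U_Z=R+BGC,\qquad F_Z=\begin{pmatrix}I&BG\end{pmatrix},\qquad E_Z=\begin{pmatrix}I&C^\dagger(Z-D^\dagger)^{-1}\end{pmatrix}.$$
For any $x$, the vector $y=GCx$ satisfies $U(x,y)=(U_Zx,Z^\dagger y)$. Comparing norms shows that $U_Z$ is unitary.

Since $I+GD=GZ^\dagger$, we have $F_ZU=\begin{pmatrix}U_Z&BGZ^\dagger\end{pmatrix}$. Unitarity of $U$ gives $RC^\dagger=-BD^\dagger$ and $CC^\dagger=I-DD^\dagger$. Hence
$$U_ZC^\dagger=BG\big(-(Z^\dagger-D)D^\dagger+I-DD^\dagger\big)=BGZ^\dagger(Z-D^\dagger).$$
It follows that
$$U_ZE_Z=F_ZU.\tag{3}$$

*The phases.* Choose positive integers $h_1,\dots,h_k$ such that distinct multisets of at most $s$ of them have distinct sums. This can be done greedily. A new value $h$ need only avoid the equations $ah=\sigma-\sigma'$, where $1\le a\le s$ and $\sigma,\sigma'$ are sums of at most $s$ earlier values. At most $sk^{2s}$ values are excluded, so we may take $h_j\le sk^{2s}+1$.

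Let $Q$ be the least power of two exceeding $s\max_jh_j$, and let $\omega=e^{2\pi i/Q}$. For $\theta\in\mathbb Z_Q$, let $Z_\theta=\operatorname{diag}(\omega^{\theta h_j})$ and $U_\theta=U_{Z_\theta}$. Let $E$ and $F$ be the vertical stacks of the matrices $E_{Z_\theta}/\sqrt Q$ and $F_{Z_\theta}/\sqrt Q$. With $\widehat U=\bigoplus_\theta U_\theta$, identity (3) becomes
$$\widehat UE=FU.\tag{4}$$

*The stacks are nearly isometries.* Put $\eta=2^{-s}$ and $Y=(I-DZ)^{-1}=\sum_{p\ge0}(DZ)^p$, so that $G=ZY$. From $B^\dagger B=I-D^\dagger D$ and $DZY=Y-I$, we get
$$(BG)^\dagger BG=Y^\dagger Y-(Y-I)^\dagger(Y-I)=Y+Y^\dagger-I.$$
A product of between $1$ and $s$ of the phases $\omega^{\theta h_j}$ has mean zero over $\theta$. Summing the remaining geometric tails gives
$$\|\mathbb E_\theta Y-I\|\le\eta,\qquad\|\mathbb E_\theta BZY\|\le2\eta.$$
Since $F^\dagger F=\mathbb E_\theta F_{Z_\theta}^\dagger F_{Z_\theta}$, we conclude that $\|F^\dagger F-I\|\le4\eta$. In particular, $\|F\|\le1.1$.

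*The stacks have shallow networks.* Let $\widetilde F$ be obtained from $F$ by replacing $BG$ with $\sum_{p<s}BZ(DZ)^p$. Then
$$\|\widetilde F-F\|\le2\eta,\qquad\|\widetilde F^\dagger\widetilde F-I\|\le10\eta\le\tfrac12.$$
Write $\widetilde F=(\Phi\otimes I)M$, where $\Phi$ is the Fourier matrix of order $Q$. The rows of $M$ are indexed by a frequency and a coordinate in $[N-k]$.

At frequency zero, the only nonzero entries come from the identity block. Every term in column $j$ of $BZ(DZ)^p$ contains the phase $\omega^{\theta h_j}$, because the rightmost factor is $Z$. A nonzero frequency determines its multiset of at most $s$ phases, so it occurs in at most $s$ columns. Thus every row of $M$ has at most $s$ nonzero entries.

The columns of $M$ have norm at most $2$. By case (c) of Lemma 3.5 and part 4 of Lemma 3.4, the matrix $\widetilde F/(2\sqrt s)$ is realized with width $O(sQN)$ and depth $O(s\log N)$. Lemma 3.6 then gives $F'$ with $\|F'-F\|\le32\eta$ and the stated width and depth.

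The matrix $E$ is the matrix $F$ formed from $U^\dagger$ and $Z_\theta^\dagger$. The same argument therefore gives $E'$ with $\|E'-E\|\le32\eta$.

Finally, $E'$ and $F'$ are contractions, and $F^\dagger\widehat UE=F^\dagger FU$ by (4). Therefore
$$\|F'^\dagger\widehat UE'-U\|\le32\eta+32\eta\|F\|+4\eta\le100\eta.\qquad∎$$

### 5.2 Proof of Theorem 5.1

*Proof.* Pad $X$ to size $r\times r$ and dilate it to the unitary
$$\begin{pmatrix}X&\sqrt{I-XX^\dagger}\\\sqrt{I-X^\dagger X}&-X^\dagger\end{pmatrix}.$$
Apply Lemma 5.3 to this unitary, and then recursively to each $U_\theta$, always with the same $s$. A unitary of order less than $32$ is an exact product of $O(1)$ two-mode gates.

Each step multiplies the order by at most $63/64$, so there are at most $J=\lceil64\ln(2r)\rceil$ levels. The error of a direct sum is the maximum of the errors of its summands, so the total error is at most $100J2^{-s}$. Choose $s=O(\log\log r)$ to make this at most $1/2$.

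The networks at one level run in parallel. The total depth is therefore $O(Js^{3/2}\log r)=O(\log^3r)$. The width and the construction time are $r^{O(sJ)}=K(r)$. Taking a submatrix, we have realized some $X'$ with $\|X-X'\|\le1/2$.

To remove the error, put $X_0=X$ and $X_{t+1}=2(X_t-X_t')$, where $X_t'$ is the approximation just constructed for $X_t$. Every $X_t$ is a contraction. With $\ell=\lceil\log r\rceil$,
$$X=\sum_{t<\ell}2^{-t}X_t'+2^{-\ell}X_\ell.$$
The last term has Frobenius norm at most one, so case (b) of Lemma 3.5 realizes it. The other coefficients sum to at most two. Case (a) now realizes $X/3$. ∎

## 6 From stable rank to dimension

### 6.1 An exact reduction in input-sparsity time

Put $L=\log(2mn)$.

**Theorem 6.1.** *Let $A\in\mathbb C^{m\times n}$ have no zero row or column. Suppose $\|A\|\le1$ and $\|A\|_F^2\le r$, where $r\ge4$ is an integer. For some $\lambda=O(L^3)$, the matrix $A/\lambda$ is realized with depth $O(L^3)$ and width $\widetilde O(K(r)\operatorname{nnz}(A))$. The network can be computed in expected time $\widetilde O(K(r)\operatorname{nnz}(A))$.*

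We use the following lemma, proved in Appendix A.

**Lemma 6.2** (Random blocks). *Let $M$ have at most $m$ rows and at most $n$ columns, and let $P\le m$ and $Q\le n$ be positive integers. Suppose that $\|M\|\le2$ and that, for all $i,j$,*
$$\|M(i,\cdot)\|^2\le\frac1P,\qquad\|M(\cdot,j)\|^2\le\frac1Q,\qquad|M(i,j)|^2\le\frac1{PQ}.$$
*Assign each row to one of $P$ groups and each column to one of $Q$ groups, independently and uniformly. With probability at least $1/2$, every resulting block has norm at most $24L/\sqrt{PQ}$.*

*Proof of Theorem 6.1.* We may assume $r\le\max(4,m)$, since $\|A\|_F^2\le m$. Note also that $m,n\le\operatorname{nnz}(A)$. Let $p_i=\|A(i,\cdot)\|^2$ and $q_j=\|A(\cdot,j)\|^2$. These numbers lie in $(0,1]$, and each family sums to at most $r$.

*Heavy entries.* Let $H$ keep the entries of $A$ with $|A(i,j)|^2>p_iq_j$. For each such entry, put
$$x_{ij}=A(i,j)/\sqrt{p_i},\qquad y_{ij}=\sqrt{p_i}.$$
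Then $\sum_j|x_{ij}|^2\le1$, and
$$\sum_{i:\,(i,j)\text{ heavy}}y_{ij}^2\le\sum_i\frac{|A(i,j)|^2}{q_j}=1.$$
Lemma 3.5 realizes $H$ with width $O(\operatorname{nnz}(A))$ and depth $O(L)$. In particular, $\|H\|\le1$. The remainder $B=A-H$ therefore satisfies
$$\|B\|\le2,\qquad|B(i,j)|\le|A(i,j)|,\qquad|B(i,j)|^2\le p_iq_j.\tag{5}$$

*Small rows and columns.* Let $B_0$ keep the entries of $B$ with $p_i\le1/m$ or $q_j\le1/n$. Then $\|B_0\|_F^2\le2$, so case (b) of Lemma 3.5 realizes $B_0/2$.

*The remaining scales.* For powers of two $P\le m$ and $Q\le n$, let $M$ be the submatrix of $B$ on the remaining rows and columns with
$$\frac1{2P}<p_i\le\frac1P,\qquad\frac1{2Q}<q_j\le\frac1Q.$$
These $O(L^2)$ submatrices partition $B-B_0$. Each has at most $2Pr$ rows and $2Qr$ columns. By (5), each satisfies the hypotheses of Lemma 6.2.

If $\|M\|_F\le1$, realize $M$ by case (b). Otherwise, since every squared entry is at most $1/(PQ)$,
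$$\operatorname{nnz}(M)>PQ.\tag{6}$$

In this second case, draw the random groups of Lemma 6.2. Subdivide each nonempty group into as few groups of size at most $r$ as possible. This leaves at most $P+2P=3P$ row groups and at most $3Q$ column groups, and it does not increase the block norms. Check that every block $M_{uv}$ has norm at most $24L/\sqrt{PQ}$, and redraw if not. The expected number of draws is at most two.

By Theorem 5.1, each matrix
$$Y_{uv}=\frac{\sqrt{PQ}}{72L}M_{uv}$$
is realized with width $K(r)$ and depth $O(\log^3r)$. Apply Lemma 3.5 with $x_{uv}=1/\sqrt{3Q}$ and $y_{uv}=1/\sqrt{3P}$. This realizes $M/(216L)$. There are at most $9PQ$ blocks, so by (6) the width and the expected construction time are $\widetilde O(K(r)\operatorname{nnz}(M))$.

*Assembly.* Pad every piece to size $m\times n$. We have written $A$ as a sum of $O(L^2)$ matrices, each of which is realized after division by a number that is $O(L)$. Case (a) of Lemma 3.5 realizes $A/\lambda$ with $\lambda=O(L^3)$. The pieces have disjoint supports, which gives the bounds on width and time. ∎

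### 6.2 The dynamic data structure

*Proof of Theorem 3.1.* Keep the current nonzero entries in a balanced search tree, and work in phases. At the start of a phase, let $A_0$ be the current matrix and let $z=\operatorname{nnz}(A_0)$. Apply Theorem 6.1 and Lemma 3.7 to $A_0/\alpha$, with zero rows and columns deleted. Start a new phase after $\lfloor z/2\rfloor+1$ updates.

After $t$ updates in a phase, split them into consecutive batches whose sizes are the powers of two in the binary expansion of $t$, in decreasing order. The net change $\Delta$ caused by a batch is a difference of two matrices satisfying (1). Hence
$$\|\Delta/2\alpha\|\le1,\qquad\|\Delta/2\alpha\|_F^2\le r.$$
A batch of size $2^i$ has $\operatorname{nnz}(\Delta)\le2^i$. Its table therefore takes space and expected time $\widetilde O(2^iK(r))$. Keep one such table for each current batch.

A batch of size $2^i$ is created at most once in every $2^i$ updates, and there are $O(L)$ sizes. The cost of starting a phase is charged to the updates of the preceding phase. The amortized expected update time is thus $\widetilde O(K(r))$. During a phase we have $\operatorname{nnz}(A)\ge z/2$, which gives the space bound.

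The current matrix is $A_0$ plus $O(L)$ batch differences. A linear combination of their circuits block-encodes $A/(\Lambda\alpha)$ for a known $\Lambda=O(L^4)$, which we may take to exceed $2$. The only error is rounding. Each network has width $2^{\operatorname{polylog}(mn)}$, so Lemma 3.7 gives polylogarithmic time.

Finally, apply uniform singular value amplification [GSLW19, Theorem 30]. It turns a block-encoding of $X$ with $\|gX\|\le1/2$ into a block-encoding of $gX$ to error $\delta$, with $O(g\log(g/\delta))$ uses. Take $g=\Lambda/2$. ∎

### 6.3 Sublinear preprocessing

The next lemma is a form of length-square low-rank approximation [FKV04]. Its proof is in Appendix A.

**Lemma 6.3.** *Suppose $\|A\|\le1$ and $\|A\|_F^2\le r$, and let $k=\lceil32r^2/(\beta\epsilon^4)\rceil$. Given $\mathrm{SQ}(A)$, one can compute in time $\widetilde O((m+n)k^{O(1)})$ a singular value decomposition $\widetilde A=U\Sigma V^\dagger$ of rank at most $k$. With probability at least $1-\beta$, it satisfies $\|A-\widetilde A\|\le\epsilon$.*

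*Proof of Theorem 3.2.* Scale so that $\alpha=1$ and apply Lemma 6.3. If $\|\Sigma\|>2$, the approximation has failed, and we replace $\widetilde A$ by zero.

The isometries $U$ and $V$ have squared Frobenius norm at most $k$, and together they have at most $(m+n)k$ nonzero entries. Apply Theorem 6.1 to each, with zero rows deleted, and then Lemma 3.6 with $\eta=0$. This realizes $U$ and $V$ exactly, with depth $\operatorname{polylog}(mn)$ and width $\widetilde O((m+n)K(k))$.

The diagonal contraction $\Sigma/2$ is realized in depth one. Multiply the three networks and apply Lemma 3.7. ∎

*Proof of Corollary 3.3.* Maintain KP trees for $A$, which provide $\mathrm{SQ}(A)$. Condition (1) holds because $\|A\|_F^2\le mn\le r\alpha^2$. After every $\lceil\alpha^2/4\rceil$ updates, apply Theorem 3.2 to the current matrix $A_0$.

Between rebuilds, keep $\Delta=A-A_0$ in separate KP trees. It has at most $\alpha^2/4$ nonzero entries, each of modulus at most two. Thus $\|\Delta\|_F\le\alpha$, and its trees block-encode $\Delta/\alpha$.

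Put $\widehat A=\widetilde A_0+\Delta$. Then $\widehat A-A=\widetilde A_0-A_0$, and
$$\frac{\widehat A}{3\alpha}=\frac23\cdot\frac{\widetilde A_0}{2\alpha}+\frac13\cdot\frac\Delta\alpha$$
is a convex combination of block-encoded matrices. The amortized rebuilding cost is
$$\widetilde O\Big(\frac{(m+n)K(r/(\epsilon\beta))}{\alpha^2}\Big)=\widetilde O\Big(\frac{rK(r/(\epsilon\beta))}{\min(m,n)}\Big)=\widetilde O(1).\qquad∎$$

## A Proofs of the sampling lemmas

*Proof of Lemma 5.2.* Let $h=4/N$ and $\Psi(u,M)=\operatorname{Tr}(uI-M)^{-1}$. We maintain the sum $M$ of the chosen outer products and a number $u>\|M\|$ with $\Psi(u,M)\le1/h$. Start with $M=0$ and $u=kh$.

For one step, put $R=((u+h)I-M)^{-1}$ and $g=\Psi(u,M)-\Psi(u+h,M)$. Expanding in the eigenvalues of $M$ gives $g\ge h\operatorname{Tr}R^2$. Define
$$c_j=\frac{v_j^\dagger R^2v_j}{g}+v_j^\dagger Rv_j.$$
Then
$$\sum_jc_j=\frac{\operatorname{Tr}R^2}{g}+\operatorname{Tr}R\le\frac2h=\frac N2.$$
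More than $N/2$ indices are still unchosen, so one of them has $c_j<1$.

For this index, $v_j^\dagger Rv_j<1$, and hence $M+v_jv_j^\dagger\prec(u+h)I$. The Sherman–Morrison formula gives
$$\Psi(u+h,M+v_jv_j^\dagger)=\Psi(u+h,M)+\frac{v_j^\dagger R^2v_j}{1-v_j^\dagger Rv_j}\le\Psi(u,M).$$
Choose $j$ and increase $u$ by $h$. After $k$ steps, $\|M\|<2kh=8k/N$. ∎

*Proof of Lemma 6.2.* Put $t=24L$, and fix a row group $S$. The matrix $M_S^\dagger M_S$ is a sum of independent positive semidefinite terms of norm at most $1/P$. Its mean has norm at most $4/P$. Since $t\ge8e$, Lemma 2.1 gives
$$\|M_S\|^2\le t/P$$
except with probability $n2^{-t}$.

For a fixed column $j$, the quantity $\|M_S(\cdot,j)\|^2$ is a sum of independent terms. Each term, and the mean of the sum, is at most $1/(PQ)$. Thus
$$\|M_S(\cdot,j)\|^2\le t/(PQ)$$
except with probability $2^{-t}$.

Fix a row assignment for which both bounds hold for all $S$ and $j$, and fix a column group $T$. The matrix $M_{ST}M_{ST}^\dagger$ is a sum of independent positive semidefinite terms. Each term, and the mean of the sum, has norm at most $t/(PQ)$. Lemma 2.1 gives
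$$\|M_{ST}\|^2\le t^2/(PQ)$$
except with probability $m2^{-t}$.

The total failure probability is at most $(2Pn+PQm)2^{-t}\le3m^2n(2mn)^{-24}<1/2$. ∎

*Proof of Lemma 6.3.* We may assume $A\ne0$. Draw $k$ rows independently with probabilities $\pi_i=\|A(i,\cdot)\|^2/\|A\|_F^2$. Divide each by $\sqrt{k\pi_i}$ to form a matrix $R$. Then $\mathbb ER^\dagger R=A^\dagger A$, and independence gives
$$\mathbb E\|R^\dagger R-A^\dagger A\|_F^2\le\|A\|_F^4/k\le r^2/k.$$
By Markov's inequality, $\|R^\dagger R-A^\dagger A\|\le\epsilon^2/4$ except with probability $\beta/2$.

Let $V_0$ be an isometry onto the range of $R^\dagger$. A unit vector $x$ orthogonal to this range has $Rx=0$, so on the event above $\|Ax\|^2\le\epsilon^2/4$. Hence
$$\|A-AV_0V_0^\dagger\|\le\epsilon/2.$$

We now estimate $AV_0$ one row at a time. For a nonzero row $i$, draw $j\sim\mathcal D_{A(i,\cdot)}$ and form
$$\frac{\|A(i,\cdot)\|^2}{\overline{A(i,j)}}\,V_0(j,\cdot).$$
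This vector has mean $A(i,\cdot)V_0$. Its second moment is at most $\|A(i,\cdot)\|^2\|V_0\|_F^2\le k\|A(i,\cdot)\|^2$.

Let $G(i,\cdot)$ be the average of $t=\lceil8kr/(\beta\epsilon^2)\rceil$ independent copies, and let $G(i,\cdot)=0$ for zero rows. Then $\mathbb E\|G-AV_0\|_F^2\le kr/t$. Thus $\|G-AV_0\|\le\epsilon/2$ except with probability $\beta/2$.

Take $\widetilde A=GV_0^\dagger$. A singular value decomposition of $G$ gives one of $\widetilde A$, and all the steps take time $\widetilde O((m+n)k^{O(1)})$. ∎
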